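\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\SO}{\mathcal{SO}(d)}
\newcommand{\Od}{\mathcal{O}(d)}
\newcommand{\hG}{\widehat G}
\newcommand{\hH}{\widehat H}
\newcommand{\ep}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sk}{skew}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Diag}{Diag}

\title{\bf\Large The Worst-Case Noise Threshold for\\ Rotation Group Synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}

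\begin{document}
\maketitle

\begin{abstract}
Rotation group synchronization asks for $G^\star\in\SO^n$ given $C=G^\star G^{\star\top}+\Delta$. Zhu, Li and So analyzed the least-squares problem on a quotient manifold. They obtained local strong concavity, an error bound and linear convergence of the spectrally initialized Riemannian gradient method for deterministic noise with $\|\Delta\|$ at most a small multiple of $n^{3/4}/d^{1/2}$. We determine the exact threshold for these conclusions. When $d=o(n)$ and the blocks of $\Delta G^\star$ have norm $o(n)$, it is
\[
\delta_*=(8n^3/d)^{1/4}.
\]
If $\|\Delta\|\le\kappa\delta_*$ with $\kappa<1$, the optimum is unique and all three conclusions hold, with a convergence rate independent of $n$ and $d$. For $d\ge3$ this includes instances on which the orthogonal group relaxation, and hence its semidefinite relaxation, is not tight. For every $\kappa>1$, uniqueness can fail, and the method can miss the optimum for all choices of stepsizes. Raising the exponent $3/4$ by any fixed amount makes the problem NP-hard. The positive result follows from an explicit nonasymptotic condition, which allows $\|\Delta\|$ of order $n/\sqrt d$ when the measurements are themselves rotations.
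\end{abstract}

\section{Introduction}

In rotation group synchronization one observes
\[
C=G^\star G^{\star\top}+\Delta,
\]
where $G^\star=[G_1^\star;\dots;G_n^\star]\in\SO^n$ is unknown, $\Delta\in\mathbb R^{nd\times nd}$ is symmetric, and $n,d\ge2$. The least-squares estimator solves
\begin{equation}\label{R}\tag{Sync-R}
\max_{G\in\SO^n}\ \bar f(G):=\tr(G^\top CG).
\end{equation}
Since $\bar f(GQ)=\bar f(G)$ for $Q\in\SO$, the objective descends to a function $f$ on the quotient $\mathcal Q:=\SO^n/\SO$. We allow $\Delta$ to be adversarial and ask how large it may be before a local method stops finding the optimum. As usual, the noise is measured by its operator norm $\|\Delta\|$ and by the largest norm $\|\Delta G^\star\|_\infty$ of a block of $\Delta G^\star$. Some blockwise condition is needed, because noise of operator norm $O(\sqrt n)$ can erase a whole block row of $C$.

One line of work proceeds by relaxation. For phase synchronization, Bandeira, Boumal and Singer \cite{BBS17} proved tightness of the semidefinite relaxation (SDR) under deterministic conditions allowing $\|\Delta\|$ of order $n^{3/4}$. Extensions to $\Od$ appear in \cite{Lin20,WZZ22}, and low-rank factorizations of the SDR are studied in \cite{Lin20,Lin26}. The closest of these results to ours is Ling's \cite[Theorem 3.1]{Lin20}: the SDR solves the problem over $\Od^n$ if
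\[
\frac{24d\|\Delta\|^2}{n}+4\sqrt{\frac dn}\,\|\Delta\|\,\|\Delta\|_\infty+\|\Delta G^\star\|_\infty+\|\Delta\|\le n,
\]
where $\|\Delta\|_\infty\le\|\Delta\|$ is the largest norm of a block row. In the worst case this reaches $\|\Delta\|\approx\frac12n^{3/4}/d^{1/4}$.

A second line of work treats the nonconvex problem directly. Deterministic guarantees for the generalized power method are given in \cite{Bou16,LYS17,LYS20,ZWS21}; in particular, \cite{LYS17} reaches the order $n^{3/4}$ for phases. For the Riemannian gradient method, Zhu, Li and So \cite[Theorem 5.1, Corollary 5.3]{ZLS23} obtained local strong concavity and an error bound when $\|\Delta\|\le n^{3/4}/(20\sqrt d)$ and the blocks of $\Delta G^\star$ have Frobenius norm at most $n/20$. Their global convergence result \cite[Corollary 6.7]{ZLS23} replaces these bounds by $n^{3/4}/(80\sqrt d)$ and $n/(400d)$. It uses stepsizes at most $1/(4nd)$ and gives a contraction factor $1-\Theta(1/d)$. For Gaussian noise, leave-one-out arguments go well beyond $n^{3/4}$ \cite{ZB18,Lin22,PHCH26}. They rely on independence, and they neither imply nor follow from the worst-case results below. We are not aware of a matching lower bound for any of the deterministic $n^{3/4}$ conditions.

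In this paper we locate the worst-case threshold, including its constant. Put $\delta_*:=(8n^3/d)^{1/4}$ and
\begin{gather*}
\beta:=\frac{\|\Delta G^\star\|_\infty}{n},\qquad
\eta:=\frac{\sqrt d\,\|\Delta\|}{n},\qquad
\theta:=\frac{\|\Delta\|\min\{\|\Delta\|,\,2\|\Delta\|_\infty\}}{\delta_*^2},\\
\mu:=1-\beta-2\eta^2-\theta(1+12\beta+20\eta).
\end{gather*}
Our only assumption on the noise is
\begin{equation}\label{N}\tag{N}
\mu>0,\qquad \beta\le\frac1{20},\qquad \eta\le\frac{\mu^{3/2}}{20}.
\end{equation}
As $\beta,\eta\to0$, it reduces to $\theta<1$. The contributions are the following.
\begin{itemize}
\item Under \eqref{N}, the maximizer of $f$ is unique, and local strong concavity and an error bound hold. The Riemannian gradient method with spectral initialization and stepsize $1/(4n)$ contracts the optimality gap by $1-\mu^3/16$ at every step (Theorems \ref{thm:concave} and \ref{thm:conv}). Condition \eqref{N} contains the hypotheses of \cite{ZLS23} quoted above. It holds for $\|\Delta\|\le\kappa\delta_*$ with any fixed $\kappa<1$ once $\beta$ and $d/n$ are small. For rotation-valued measurements it holds up to $\|\Delta\|=n/(30\sqrt d)$ when $\beta\le1/20$ (Corollary \ref{cor:main}).
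\item The threshold $\delta_*$ is exact for $d=o(n)$ and $\beta=o(1)$. At $\delta_*$ the strong concavity modulus can be $o(n)$. Above it, both uniqueness and convergence to the optimum can fail. For $d\ge3$ the relaxation to $\Od^n$ can fail already at $0.94\,\delta_*$, so no argument through that relaxation can reach the threshold (Theorem \ref{thm:sharp}).
\item Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm tolerates an exponent larger than $3/4$ (Theorem \ref{thm:hard}).
\end{itemize}
The quotient formulation and the algorithm are taken from \cite{ZLS23}. So is the passage from sufficient ascent, a cost-to-go estimate and an error bound to linear convergence, which goes back to \cite{LT93,LYS17}. The main new steps are a sharp bound on the second-order effect of the noise (Lemma \ref{lem:key}), an invariant region defined by rotation angles (Proposition \ref{prop:stay}), and the extremal instances.

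\subsection{Notation}
We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $\ip XY=\tr(X^\top Y)$, $\sym T=(T+T^\top)/2$ and $\sk T=(T-T^\top)/2$. Singular values are ordered as $\sigma_1\ge\sigma_2\ge\cdots$ and eigenvalues as $\lambda_1\le\lambda_2\le\cdots$. The $d\times d$ blocks of a matrix are $X_i$ or $X_{ij}$, and $X_{i,:}$ is a block row. The norm $\|X\|_\infty$ is the largest \emph{operator} norm of a block row. It is at most the blockwise Frobenius norm denoted by the same symbol in \cite{ZLS23}.

\subsection{Organization}
Section \ref{sec:pre} collects facts on rotations. Section \ref{sec:est} gives second-order estimates for the spectral estimator and for near-optimal points. Sections \ref{sec:land} and \ref{sec:alg} treat the landscape and the algorithm. Section \ref{sec:sharp} proves the lower bounds, and Section \ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

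\subsection{Normalization and Quotient Geometry}
Replacing $G_i$ by $G_i^{\star\top}G_i$ and $\Delta_{ij}$ by $G_i^{\star\top}\Delta_{ij}G_j^\star$ preserves the objective, the norms and the algorithm. We therefore assume throughout that $G^\star=J:=[I;\dots;I]$. Let $J^i$ be the $nd\times d$ matrix whose $i$-th block is $I$ and whose other blocks vanish. Set
\[
A:=\Delta/n,\quad B:=AJ,\quad K_i:=\sk B_i,\quad \ep:=\|A\|,\quad r:=\|A\|_\infty,\quad b:=\ep\sqrt{nd}=\eta\sqrt n .
\]
Then $\|B\|_\infty=\beta$, $\|B\|\le\ep\sqrt n$, $\|K\|_F\le b$, $r\le\ep\le\eta/\sqrt2$, and
\begin{equation}\label{rb}
\sqrt8\,\theta=b\min\{\ep,2r\}\ge rb .
\end{equation}
We work with $F:=\bar f/(2n)$. To a point $G\in\SO^n$ we associate
\[
Y:=G-J,\qquad M:=J^\top G/n,\qquad H:=CG/n=JM+AG,\qquad \Omega_i:=\sk(G_i^\top H_i).
\]
Thus $H$ is the Euclidean gradient of $F$, and $(\grad\bar f(G))_i=2nG_i\Omega_i$. For every $D\in\mathbb R^{nd\times d}$,
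\begin{equation}\label{expand}
F(G+D)-F(G)=\ip HD+\tfrac1{2n}\|J^\top D\|_F^2+\tfrac12\ip D{AD}.
\end{equation}
A tangent vector has blocks $\xi_i=G_iE_i$ with $E_i$ skew-symmetric. Differentiating twice along the geodesic $u\mapsto(G_i\exp(uE_i))_i$ gives
\begin{equation}\label{hess}
-\ip{\Hess F(G)[\xi]}{\xi}=\sum_i\ip{G_i^\top H_i}{E_i^\top E_i}-\tfrac1n\|J^\top\xi\|_F^2-\ip\xi{A\xi}.
\end{equation}
The vector $\xi$ is horizontal if $G^\top\xi=\sum_iE_i=0$. The quadratic form of $\Hess f([G])$ is that of $\Hess\bar f(G)$ restricted to horizontal vectors; see \cite[Chapter 9]{Bou23} or \cite[Section 3]{ZLS23}.

Call $G$ \emph{aligned} if $Q=I$ minimizes $\|GQ-J\|_F$ over $\SO$, that is, maximizes $\tr(MQ)$. Every class in $\mathcal Q$ has an aligned representative. Orthogonality gives $\sym Y_i=-\frac12Y_i^\top Y_i=-\frac12Y_iY_i^\top$, so
\begin{equation}\label{M}
\sym M=I-\tfrac1{2n}Y^\top Y,\qquad\text{and $M$ is symmetric if $G$ is aligned.}
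\end{equation}

\subsection{Properties of the Rotation Group}
Every $U\in\SO$ rotates some mutually orthogonal planes through angles in $(0,\pi]$ and fixes their orthogonal complement. Skew-symmetric matrices have a similar normal form. The norm suited to this structure is the normalized Ky Fan norm
\[
\nu(T):=\tfrac12\big(\sigma_1(T)+\sigma_2(T)\big)\le\min\{\|T\|,\ \|T\|_F/\sqrt2\}.
\]
It is orthogonally invariant and equals $\|\cdot\|$ on skew-symmetric matrices, so $\|\sk T\|\le\nu(T)$.

Call $W$ \emph{paired} if it is a nonnegative combination of rank-two orthogonal projectors. For paired $W$, arbitrary $T$ and symmetric $\Lambda$,
\begin{equation}\label{paired}
|\ip TW|\le\nu(T)\tr W,\qquad \ip\Lambda W\ge\frac{\lambda_1(\Lambda)+\lambda_2(\Lambda)}2\tr W,\qquad \|W\|\le\frac12\tr W .
\end{equation}
By the normal forms, $E^\top E$ is paired for skew-symmetric $E$, and $(U-U')^\top(U-U')$ is paired for $U,U'\in\SO$. Summing over blocks gives
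\begin{equation}\label{opF}
\|G-G'\|\le\|G-G'\|_F/\sqrt2\qquad\text{for } G,G'\in\SO^n.
\end{equation}
Let $\angle(U):=\max_{\|x\|=1}\arccos(x^\top Ux)$ be the largest rotation angle of $U$. The next two lemmas are perturbation bounds of a standard kind (compare \cite{LYS20}); they are proved in the appendix.

\begin{lemma}\label{lem:angle}
Let $U,U'\in\SO$ and let $E,E'$ be skew-symmetric. Then
\[
\angle(UU')\le\angle(U)+\angle(U'),\qquad \angle(U)\le1.12\|U-I\|_F,\qquad \angle(Ue^{E'})\le\angle(Ue^E)+\|E'-E\|.
\]
\end{lemma}

\begin{lemma}\label{lem:polar}
{\rm(i)} Let $U\in\SO$ and $S\succeq cI$ with $c>0$. If $U'$ maximizes $\ip{US+Z}{\cdot}$ over $\SO$, then $\|U'-U\|_F\le2\|Z\|_F/c$.

{\rm(ii)} If $\|T\|\le a<1$, the orthogonal polar factor $U$ of $I+T$ lies in $\SO$ and $\angle(U)\le\arcsin a$. If $a\le1/10$, then also $\|U-I-\sk T\|_F\le2a\|\sk T\|_F$.
\end{lemma}

The sum of the two smallest eigenvalues of a Lagrange multiplier is known to govern second-order optimality \cite[Lemma 3.5]{ZWS21}. The following lemma bounds this sum even when the multiplier is indefinite. This is what lets us pass the point where the orthogonal relaxation fails.

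\begin{lemma}\label{lem:block}
Let $U\in\SO$, let $\Lambda$ be symmetric with eigenvalues $\lambda_j$, and let $0<\mu\le1$. If $\nu(U\Lambda-I)\le1-\mu$ and $\lambda_1+\lambda_2\ge-\mu$, then $\lambda_1+\lambda_2\ge2\mu$ and $\angle(U)\le\arcsin(1-\mu)$.
\end{lemma}
\begin{proof}
Put $T=U\Lambda-I$. We first show that, for every symmetric $\Lambda$,
\begin{equation}\label{claim}
\lambda_1+\lambda_2\ge0\quad\Longrightarrow\quad\lambda_1+\lambda_2\ge2-2\nu(T).
\end{equation}
Here $|\lambda_1|\le\lambda_2$, so $\|Tx\|\ge(1-\lambda_2)\|x\|$ on the span of the first two eigenvectors. Hence $\sigma_2(T)\ge1-\lambda_2$. If $\lambda_1\ge0$, the first eigenvector gives $\sigma_1(T)\ge1-\lambda_1$. If $\lambda_1<0$, then $\det(U\Lambda)<0$, so $U\Lambda$ has a real eigenvalue $-a$ with $a\ge\sigma_{\min}(\Lambda)=-\lambda_1$. Again $\sigma_1(T)\ge1+a\ge1-\lambda_1$. This proves \eqref{claim}.

Applied to $\Lambda+\frac\mu2I$, \eqref{claim} yields $\lambda_1+\lambda_2\ge0$. Applied to $\Lambda$, it then yields $\lambda_1+\lambda_2\ge2\mu$. If $P$ projects onto a plane that $U$ rotates through $\psi$, then
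\[
\cos\psi\,\ip\Lambda P=\ip{I+T}P\ge2\mu,
\]
so $\psi<\pi/2$. Finally, symmetry of $U^\top(I+T)$ gives $\sk U=\sk(U^\top T)$. Therefore $\sin\angle(U)=\|\sk U\|\le1-\mu$.
\end{proof}

\section{Improved Estimation: Second-Order Effect of the Noise}\label{sec:est}

To first order, the noise moves the leading eigenvectors from $J$ to $J+B$ and the least-squares estimator from $J$ to $J+K$. It then acts on these displacements, producing $AB$ and $AK$. The constant in $\delta_*$ comes from the following bound on $AK$.

\begin{lemma}[Second-Order Bound]\label{lem:key}
For every $i$, both $\nu((AK)_i)$ and $\|(AB)_i\|$ are at most $\theta+\eta^2/4$.
\end{lemma}
\begin{proof}
If $2r\le\ep$, then $\theta=rb/\sqrt2$. In that case $\nu((AK)_i)\le r\|K\|_F/\sqrt2\le\theta$ and $\|(AB)_i\|\le rb/\sqrt d\le\theta$.

Otherwise $\theta=\ep^2\sqrt{nd/8}$. Since $\|A^2-\frac{\ep^2}2I\|\le\frac{\ep^2}2$, we have $\|(A^2J)_i\|\le\frac{\ep^2}2(\sqrt n+1)\le\theta+\eta^2/4$. For $AK$, note that $\|[J^i,\ J/\sqrt n]\|^2=1+n^{-1/2}$. With $\tau:=\ep^2(1+n^{-1/2})$, this gives
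\[
A_{i,:}^\top A_{i,:}+\tfrac1nBB^\top\preceq\tau I .
\]
Let $[V,V_\perp]$ be an orthogonal matrix with $V\in\mathbb R^{d\times2}$, and put $z:=\ip{BV}{KV}$. As $|z|\le\sqrt2\|B^\top KV\|_F$,
\[
\|(AK)_iV\|_F^2\le\tau\|KV\|_F^2-\frac{z^2}{2n}.
\]
For each block $j$,
\[
\|K_jV\|_F^2-\ip{B_jV}{K_jV}=\tfrac14\big(\|B_j^\top V\|_F^2-\|B_jV\|_F^2\big)\le\tfrac14\|B_jV_\perp\|_F^2 .
\]
Summing over $j$ and using $\|B\|^2\le\tau n$ gives $\|KV\|_F^2\le z+(d-2)\tau n/4$. Hence
\[
\|(AK)_iV\|_F^2\le\Big(\tau z-\frac{z^2}{2n}\Big)+\frac{(d-2)\tau^2n}4\le\frac{d\tau^2n}4 .
\]
Take for $V$ the two leading right singular vectors of $(AK)_i$. Then
\[
\nu((AK)_i)\le\tau\sqrt{nd/8}=\theta+\eta^2/\sqrt{8d}\le\theta+\eta^2/4 .\qedhere
\]
\end{proof}

In the rest of this section we assume only $\beta,\eta\le1/20$, so that $\ep\le0.0354$. The results will thus also apply above the threshold. By Weyl's inequality, $d$ eigenvalues of $C/n$ lie within $\ep$ of $1$ and the others lie within $\ep$ of $0$. Let the columns of $\Phi$ span the leading $d$-dimensional eigenspace, with $\Phi^\top\Phi=nI$ and $J^\top\Phi\succeq0$. Let $X_i$ be a nearest point to $\Phi_i$ in $\SO$.

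\begin{lemma}[Spectral Estimator]\label{lem:spec}
If $\beta,\eta\le1/20$, then $\Phi$ is uniquely determined, and
\[
\|X-J-K\|_F\le(2\beta+8\ep)b,\qquad (1-\ep)\|\Phi-J\|_\infty\le\beta+\|AB\|_\infty+2\ep+6\ep\theta .
\]
\end{lemma}
\begin{proof}
Let $M_0=J^\top\Phi/n$. There is a symmetric $\Sigma$ with $\|\Sigma-I\|\le\ep$ and
\begin{equation}\label{eig}
\Phi\Sigma=JM_0+A\Phi .
\end{equation}
The matrix $\Phi_\perp:=\Phi-JM_0=(I-JJ^\top/n)A\Phi\Sigma^{-1}$ has norm at most $\ep\sqrt n/(1-\ep)$, and $M_0^2=I-\Phi_\perp^\top\Phi_\perp/n$. Consequently
\[
\|M_0-I\|\le0.54\ep^2,\qquad \|\Phi-J\|=\sqrt{2n\|M_0-I\|}\le1.04\,\ep\sqrt n .
\]
In particular $M_0\succ0$, which determines $\Phi$. Rearranging \eqref{eig} gives
\begin{equation}\label{eig2}
\Phi=J(2I-\Sigma)+B+Z,\qquad Z:=J(M_0-I)+A(\Phi-J)-(\Phi-J)(\Sigma-I),
\end{equation}
where $\|Z\|\le2.7\ep^2\sqrt n$ and $\|Z\|_F\le2.7\ep b$. The matrix $T_i=B_i+I-\Sigma$ has skew part $K_i$ and norm at most $\beta+\ep\le1/10$. Since $\Phi_i=I+T_i+Z_i$, the two parts of Lemma \ref{lem:polar} give
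\[
\|X_i-I-K_i\|_F\le2(\beta+\ep)\|K_i\|_F+\tfrac2{0.9}\|Z_i\|_F .
\]
The first bound follows. For the second, substitute \eqref{eig2} into the right side of \eqref{eig}:
\[
(\Phi_i-I)\Sigma=M_0-\Sigma+B_i(2I-\Sigma)+(AB)_i+(AZ)_i .
\]
By \eqref{rb}, $\|(AZ)_i\|\le2.7\ep rb/\sqrt d\le6\ep\theta$. It remains to note that $0.54\ep^2+\ep+\beta\ep\le2\ep$.
\end{proof}

We next expand the Euclidean gradient on the whole superlevel set
\[
\mathcal S:=\{G\in\SO^n:\ F(G)\ge F(X)-\tfrac12\ep^2b^2\}.
\]

\begin{prop}[Near-Optimal Points]\label{prop:loc}
If $\beta,\eta\le1/20$, then every aligned $G\in\mathcal S$ satisfies $\|Y\|_F\le2b$ and
\[
\|H_i-I-B_i-(AK)_i\|_F\le\sqrt2\big(\eta^2+\theta(12\beta+20\eta)\big)\qquad\text{for all } i.
\]
In particular, $\nu(H_i-I)\le1-\mu$ for all $i$.
\end{prop}
\begin{proof}
Let $L=A-\Diag(\sym B_1,\dots,\sym B_n)$, so that $\|L\|\le\beta+\ep$. Define
\[
\phi(Y):=\tfrac12\ip Y{LY}+\tfrac1{8n}\|Y^\top Y\|_F^2,\qquad \Psi(Y):=\tfrac12\|K\|_F^2-\tfrac12\|Y-K\|_F^2+\phi(Y).
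\]
Apply \eqref{expand} at $J$, and use $\sym Y_i=-\frac12Y_iY_i^\top$ and \eqref{M}. For every $G\in\SO^n$ this gives
\begin{equation}\label{Psi}
F(G)-F(J)=\Psi(Y)+\tfrac n2\|\sk M\|_F^2 .
\end{equation}
Put $Y_0=X-J$ and $w_0=\|Y_0-K\|_F$. By Lemma \ref{lem:spec}, $w_0\le0.39b$ and $\|Y_0\|_F\le1.39b$. For aligned $G\in\mathcal S$, \eqref{Psi} therefore implies
\begin{equation}\label{level}
F(G)-F(J)=\Psi(Y)\ge\Psi(Y_0)-\tfrac12\ep^2b^2\ge-b^2 .
\end{equation}

We first deduce a rough bound on $Y$. Let $x_1\ge x_2\ge\cdots$ be the eigenvalues of $I-M=Y^\top Y/(2n)$; they lie in $[0,2]$. We have $x_2\le1$, since otherwise a half-turn in the plane of the first two eigenvectors would increase $\tr M$. As $I-M$ is paired, $x_1\le\sum_{j\ge2}x_j$. Hence
\[
d-\|M\|_F^2=\sum_jx_j(2-x_j)\ge\sum_{j\ge2}x_j\ge\frac{\|Y\|_F^2}{4n},
\]
and so
\[
F(G)-F(J)=-\tfrac n2(d-\|M\|_F^2)+\tfrac12\ip Y{A(G+J)}\le-\tfrac18\|Y\|_F^2+b\|Y\|_F .
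\]
Together with \eqref{level}, this shows $\rho:=\max\{\|Y\|_F,\|Y_0\|_F\}\le9b$.

Now $\nabla\phi(Y)=LY+YY^\top Y/(2n)$. By \eqref{opF} and convexity of norms, $\|\nabla\phi\|_F$ is at most $\ell:=(\beta+\ep+\rho^2/(4n))\rho$ on the segment from $Y_0$ to $Y$. With $w=\|Y-K\|_F$, \eqref{level} gives $w^2\le w_0^2+2\ell(w+w_0)+\ep^2b^2$. Completing squares,
\begin{equation}\label{w}
w\le w_0+\ep b+2\ell\le(2\beta+9\ep)b+2\ell .
\end{equation}
From $\rho\le9b$ we get $\ell\le0.137\rho$. Thus $\rho\le b+\max\{w,w_0\}\le1.42b+0.274\rho$, which yields $\rho\le2b$. Inserting this in \eqref{w} gives
\[
w\le(6\beta+13\ep+4\eta^2)b\le(6\beta+10\eta)b .
\]
Finally, $H_i-I-B_i-(AK)_i=(M-I)+A_{i,:}(Y-K)$. The first term has Frobenius norm at most $\sqrt2\eta^2$, by \eqref{M} and \eqref{opF}. The second has Frobenius norm at most $rw\le\sqrt2\,\theta(12\beta+20\eta)$, by \eqref{rb}. The last assertion follows from Lemma \ref{lem:key} and the definition of $\mu$.
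\end{proof}

\section{Landscape Analysis up to the Threshold}\label{sec:land}

In this section and the next we assume \eqref{N}. Note that $2b\le\mu^{3/2}\sqrt n/10$ and $\ep\le0.04\mu^{3/2}$.

\begin{theorem}[Uniqueness and Local Strong Concavity]\label{thm:concave}
Under \eqref{N}, $f$ has a unique maximizer $[\hG]$. If $G\in\SO^n$ satisfies
\[
\|G-\hG\|_\infty\le\frac\mu4\qquad\text{and}\qquad\|G-\hG\|_F\le\frac\mu8\min\Big\{\sqrt n,\frac n{\|\Delta\|_\infty}\Big\},
\]
then every eigenvalue of $-\Hess f([G])$ is at least $\mu n/2$.
\end{theorem}
\begin{proof}
Let $\hG$ be a maximizer, which we may take to be aligned, and mark its associated matrices with hats. By stationarity, $\Lambda_i:=\hG_i^\top\hH_i$ is symmetric. Apply \eqref{hess} to a vector supported on block $i$, with $E_i^\top E_i$ the projector onto the first two eigenvectors of $\Lambda_i$. Second-order optimality gives $\lambda_1(\Lambda_i)+\lambda_2(\Lambda_i)\ge-2\ep\ge-\mu$. Since $\hG\in\mathcal S$, Proposition \ref{prop:loc} and Lemma \ref{lem:block} yield
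\begin{equation}\label{Lam}
\lambda_1(\Lambda_i)+\lambda_2(\Lambda_i)\ge2\mu,\qquad\nu(\Lambda_i)\le2-\mu,\qquad\angle(\hG_i)\le\arcsin(1-\mu).
\end{equation}
For $G\in\SO^n$ and $D=G-\hG$, the expansion \eqref{expand} becomes
\begin{equation}\label{gap}
F(\hG)-F(G)=\tfrac12\sum_i\ip{\Lambda_i}{D_i^\top D_i}-\tfrac n2\|M-\widehat M\|_F^2-\tfrac12\ip D{AD}.
\end{equation}
Suppose that $G$ is aligned and $\|Y\|_F\le\mu^{3/2}\sqrt n/3$. Then $M-\widehat M=-(Y^\top D+D^\top\widehat Y)/(2n)$, and \eqref{opF} gives
\begin{equation}\label{MM}
\sqrt n\,\|M-\widehat M\|_F\le\frac{\|Y\|_F+\|\widehat Y\|_F}{2\sqrt{2n}}\|D\|_F\le0.16\,\mu^{3/2}\|D\|_F .
\end{equation}
By \eqref{paired} and \eqref{Lam}, the right side of \eqref{gap} is then at least $0.4\mu\|D\|_F^2$. This applies to every aligned maximizer $G$, which proves uniqueness.

Now let $G$ be as in the statement. We have $G_i^\top H_i-\Lambda_i=D_i^\top\hH_i+G_i^\top(H_i-\hH_i)$, so
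\[
\nu(G_i^\top H_i-\Lambda_i)\le2\|D_i\|+(n^{-1/2}+r)\|D\|_F/\sqrt2\le0.68\mu .
\]
For horizontal $\xi$ we have $J^\top\xi=-Y^\top\xi$, and $\|Y\|^2/n\le\frac12(\mu/8+\mu/10)^2\le0.03\mu$. By \eqref{paired}, the right side of \eqref{hess} is at least
\[
(1-0.68-0.03-0.04)\,\mu\|\xi\|_F^2=\tfrac\mu4\|\xi\|_F^2 .
\]
Multiplying by $2n$ gives the claim.
\end{proof}

From now on $\hG$ denotes an aligned maximizer. The error bound does not require concavity, and it tolerates blocks that are a quarter-turn away from the ground truth.

\begin{prop}[Riemannian Error Bound]\label{prop:eb}
Assume \eqref{N}. If $G$ is aligned, $\|G-J\|_F\le\mu^{3/2}\sqrt n/3$ and $\angle(G_i)\le\pi/2$ for all $i$, then
\[
\|G-\hG\|_F\le\frac{2\|\Omega\|_F}{\mu^{3/2}}=\frac{\|\grad\bar f(G)\|_F}{\mu^{3/2}\,n}.
\]
\end{prop}
\begin{proof}
Let $D=G-\hG$. Fix $i$, and put $U=\hG_i^\top G_i$ and $E=\sk U$. By \eqref{Lam}, each rotation angle $\psi$ of $U$ is at most $\pi/2+\arcsin(1-\mu)$, so $\cos^2(\psi/2)\ge\mu/2$. The normal form then gives $\|E\|_F\ge\sqrt{\mu/2}\,\|D_i\|_F$. As $\sym U$ commutes with $E$, their product is skew-symmetric, and
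\[
-\ip{\sk(U^\top\Lambda_i)}E=-\ip{\Lambda_i}{UE}=\ip{\Lambda_i}{E^\top E}\ge\mu\|E\|_F^2 .
\]
Hence $\|\sk(G_i^\top\hH_i)\|_F=\|\sk(U^\top\Lambda_i)\|_F\ge\mu^{3/2}\|D_i\|_F/\sqrt2$. On the other hand, \eqref{MM} gives $\|H-\hH\|_F\le0.2\mu^{3/2}\|D\|_F$. The claim follows because $1/\sqrt2-0.2>1/2$.
\end{proof}

\begin{remark}\label{rem:Od}
If $\mu\ge0.6$, then $\hG$ is also the unique maximizer over $\Od^n$ modulo $\Od$, which is the setting of \cite{ZLS23}. Indeed, $\|\hH_i-I\|\le0.8$, so $\det\Lambda_i>0$ and $\sigma_{\min}(\Lambda_i)\ge0.2$. By \eqref{Lam}, $\Lambda_i\succeq0.2I$. The usual dual certificate \cite{BBS17,Lin20}, $S=\Diag(\hG_i\Lambda_i\hG_i^\top)-C/n$, annihilates $\hG$. On the orthogonal complement of the range of $\hG$ it is at least $0.2-2\eta^2-\ep>0$. Moreover $\ip G{SG}=2(F(\hG)-F(G))$ for all $G\in\Od^n$.
\end{remark}

\section{Convergence of the Riemannian Gradient Method}\label{sec:alg}

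We analyze the method of \cite{ZLS23}, with the orientation of the eigenvectors made explicit.

\begin{algo}\label{alg}
Compute a basis $\Phi'$ of the leading $d$-dimensional eigenspace of $C$ with $\Phi'^\top\Phi'=nI$. If $\det\Phi'_1<0$, negate the last column of $\Phi'$. Let $G^0_i$ be a nearest point to $\Phi'_i$ in $\SO$. For $k\ge0$, set $G^{k+1}=\operatorname{Exp}_{G^k}(t_k\grad\bar f(G^k))$.
\end{algo}

With $s=2nt_k$, one step reads $G_i^+=G_i\exp(s\Omega_i)$. It commutes with right multiplication by $\SO$ and satisfies $\|G^+-G\|_F\le s\|\Omega\|_F$. Define
\[
\mathcal R:=\{G\in\mathcal S:\ G\text{ is aligned and }\angle(G_i)\le\pi/2\text{ for all }i\}.
\]
By Proposition \ref{prop:loc}, the error bound holds throughout $\mathcal R$.

\begin{prop}[Sufficient Ascent and Invariance]\label{prop:stay}
Assume \eqref{N}.
\begin{itemize}
\item[\rm(i)] Every aligned representative of $[G^0]$ lies in $\mathcal R$.
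\item[\rm(ii)] If $G\in\mathcal R$ and $0\le s\le1/2$, then $F(G^+)\ge F(G)+\frac s2\|\Omega\|_F^2$, and every aligned representative of $[G^+]$ lies in $\mathcal R$.
\end{itemize}
\end{prop}
\begin{proof}
(i) Lemmas \ref{lem:key} and \ref{lem:spec} give
\[
\|\Phi-J\|_\infty\le\frac{1-\mu+2\ep}{1-\ep}\le1-\frac\mu2 .
\]
Hence $\det\Phi_i>0$ for all $i$. It follows that $\Phi'\in\Phi\,\SO$, the projections are unique, and $[G^0]=[X]$. By Lemma \ref{lem:polar}(ii), $\angle(X_i)\le\arcsin(1-\mu/2)\le\pi/2-\mu/2$. If $XQ$ is aligned, then $\sqrt n\|Q-I\|_F\le2\|X-J\|_F\le2.8b$. Thus $\angle(Q)\le3.2\eta\le\mu/2$, and $XQ\in\mathcal R$.

(ii) By Proposition \ref{prop:loc}, $\nu(H_i)\le2-\mu$. The function $u\mapsto\ip{H_i}{G_i\exp(u\Omega_i)}$ has derivative $\|\Omega_i\|_F^2$ at $0$. By \eqref{paired}, its second derivative is at least $-(2-\mu)\|\Omega_i\|_F^2$. So \eqref{expand} gives
\[
F(G^+)-F(G)\ge\Big(s-\frac{s^2}2(2-\mu+\ep)\Big)\|\Omega\|_F^2\ge\frac s2\|\Omega\|_F^2 .
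\]
In particular $G^+\in\mathcal S$.

For the angles, write $\Omega_i=-\sk G_i+\sk(G_i^\top(H_i-I))$. The second term has operator norm at most $\nu(H_i-I)\le1-\mu$. The rotation $G_i\exp(-s\sk G_i)$ is obtained from $G_i$ by replacing each angle $\psi\le\pi/2$ with $\psi-s\sin\psi\in[0,\pi/2-s]$. Lemma \ref{lem:angle} therefore gives
\[
\angle(G_i^+)\le\pi/2-s+s(1-\mu)=\pi/2-s\mu .
\]
It remains to account for realignment. If $G^+Q$ is aligned, then $Q$ maximizes $\ip{M+(M^+-M)^\top}{\cdot}$ over $\SO$, and $M\succeq(1-\eta^2)I$. Also
\[
\|\Omega\|_F\le\|H-G\|_F\le\|(I-JJ^\top/n)Y\|_F+\|AG\|_F\le3b,
\]
so $\|M^+-M\|_F\le3s\eta$. Lemmas \ref{lem:polar}(i) and \ref{lem:angle} yield $\angle(Q)\le7s\eta\le s\mu$. Hence $\angle(G_i^+Q)\le\pi/2$.
\end{proof}

\begin{theorem}[Global Linear Convergence]\label{thm:conv}
Assume \eqref{N}, and run Algorithm \ref{alg} with $0<\underline t\le t_k\le1/(4n)$. Put $\varrho:=1-n\underline t\mu^3/4$. Then for all $k\ge0$,
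\[
f([\hG])-f([G^{k+1}])\le\varrho\,\big(f([\hG])-f([G^k])\big).
\]
Moreover, the iterates converge to a point $G^\infty\in[\hG]$, and
\[
\|G^k-G^\infty\|_F\le\frac{4\eta\sqrt n}{1-\sqrt\varrho}\,\varrho^{k/2}.
\]
\end{theorem}
\begin{proof}
Let $g_k=F(\hG)-F(G^k)$ and $s=2nt_k$. By Proposition \ref{prop:stay} and induction, $[G^k]$ has a representative $G\in\mathcal R$. From \eqref{gap}, \eqref{Lam} and \eqref{paired} we get the cost-to-go estimate $g_k\le\|G-\hG\|_F^2$. Propositions \ref{prop:eb} and \ref{prop:stay} then give
\[
g_k\le\frac4{\mu^3}\|\Omega\|_F^2\le\frac8{s\mu^3}(g_k-g_{k+1}),
\]
which is the first claim. Next, $g_0\le(4b)^2$ by Proposition \ref{prop:loc}, so
\[
\|G^{k+1}-G^k\|_F^2\le s^2\|\Omega\|_F^2\le g_k\le16b^2\varrho^k .
\]
Summing the square roots shows that the iterates converge at the stated rate. The limit is optimal because $g_k\to0$.
\end{proof}

\begin{cor}[Admissible Noise Levels]\label{cor:main}
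Condition \eqref{N} holds in each of the following cases.
\begin{itemize}
\item[\rm(i)] $\|\Delta\|\le\kappa\delta_*$ with $\kappa<1$, $\|\Delta G^\star\|_\infty\le cn$ and $d\le cn$, where $c>0$ depends only on $\kappa$. Here $\mu\ge(1-\kappa^2)/2$.
\item[\rm(ii)] $\|C_{ij}\|\le1$ for all $i,j$, $\|\Delta\|\le n/(30\sqrt d)$ and $\|\Delta G^\star\|_\infty\le n/20$. Here $\mu\ge0.84$.
\item[\rm(iii)] $\|\Delta\|\le n^{3/4}/(20\sqrt d)$ and $\|\Delta G^\star\|_\infty\le n/20$. Here $\mu\ge0.94$.
\end{itemize}
\end{cor}
\begin{proof}
In (i), $\theta\le\kappa^2$, $\beta\le c$ and $\eta\le(8c)^{1/4}$, so it suffices to take $c$ small. In (ii), $\|\Delta\|_\infty\le2\sqrt n$, so $\theta\le\sqrt2\eta$ with $\eta\le1/30$. In (iii), $\theta\le1/1600$ and $\eta\le2^{-1/4}/20$. Substitution gives the stated bounds on $\mu$ and verifies \eqref{N}.
\end{proof}

Case (iii) contains the hypotheses of \cite[Theorem 5.1, Corollary 6.7]{ZLS23}, and Remark \ref{rem:Od} applies. In that case the region of Theorem \ref{thm:concave} contains theirs, the modulus improves from $n/5$ to $0.47n$, and the stepsize $1/(4n)$ gives $\varrho\le0.95$ for all $n$ and $d$.

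\section{Sharpness of the Noise Threshold}\label{sec:sharp}

\subsection{A Family of Extremal Instances}
The instances below tilt many blocks slightly. They couple these blocks to a few \emph{hubs} so that, at each hub, the small tilts add up and cancel the signal.

We use a finite set $\mathcal T=-\mathcal T$ of $d\times d$ matrices and a projector $P$ such that
\begin{equation}\label{types}
\sum_{T\in\mathcal T}T^2=0,\qquad\sum_{T\in\mathcal T}T^\top T\preceq\alpha I,\qquad\sum_{T\in\mathcal T}TT^\top=\gamma P .
\end{equation}
With $e_1,\dots,e_d$ the standard basis, two such choices are
\begin{align*}
\mathcal T_2&=\{\pm P,\ \pm(e_1e_2^\top-e_2e_1^\top)\}\cup\{\pm e_ae_c^\top:a\le2<c\},& P&=e_1e_1^\top+e_2e_2^\top,\\
\mathcal T_1&=\{\pm e_1e_c^\top:c\ge2\},& P&=e_1e_1^\top,
\end{align*}
for which $(\alpha,\gamma)=(4,2d)$ and $(\alpha,\gamma)=(2,2d-2)$, respectively.

Fix integers $q,m\ge1$ and numbers $p>0$, $0<\omega\le1$. The hubs are the indices $1,\dots,q$. Choose disjoint sets $\mathcal I_1,\dots,\mathcal I_q\subseteq\{q+2,\dots,n\}$ of size $m|\mathcal T|$. Define $U\in\mathbb R^{nd\times d}$ so that, for each $T\in\mathcal T$ and each $l$, we have $U_j=pT$ for exactly $m$ indices $j\in\mathcal I_l$. All other blocks of $U$ are zero. Let $R^l_j=\omega U_j^\top$ for $j\in\mathcal I_l$ and $R^l_j=0$ otherwise. Set
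\begin{equation}\label{inst}
A:=VW^\top+WV^\top,\qquad V:=[J/\sqrt n,\,J^1,\dots,J^q],\qquad W:=[U/\sqrt n,\,R^1,\dots,R^q],
\end{equation}
and put $\Delta:=nA$ and $h:=\frac12\omega mp^2\gamma$.

\begin{lemma}\label{lem:inst}
The instance \eqref{inst} satisfies $\beta\le2p$, $\|AB\|_\infty\le2\omega h+3p^2$, and
\[
\ep^2\le\big(1+\sqrt{q/n}\big)\,mp^2\max\{\alpha q/n,\ \gamma\omega^2\}.
\]
For $i,j\le q+1$ we have $A_{ij}=0$ and $B_i=0$. Up to errors of Frobenius norm at most $3p^2$,
\[
(AK)_l=-(1-\omega)hP\quad(l\le q),\qquad (AK)_{q+1}=0 .
\]
\end{lemma}
\begin{proof}
Since $\mathcal T=-\mathcal T$, we have $V^\top W=0$. Thus $\|A\|=\|WV^\top\|\le\|V\|\|W\|$. Here $\|V\|^2=1+\sqrt{q/n}$. By \eqref{types}, $W^\top W$ is block diagonal, with blocks $U^\top U/n\preceq(\alpha qmp^2/n)I$ and $\omega^2mp^2\gamma P$. This bounds $\ep$. The first $q+1$ block rows of $W$ vanish, so $A_{ij}=0$ for $i,j\le q+1$.

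Next, $B_j=U_j+\omega U_j^\top$ and $K_j=(1-\omega)\sk U_j$. For $Z\in\{B,K\}$ we have $V^\top Z=0$, and hence
\[
AZ=\frac1nJU^\top Z+\omega\sum_{l\le q}J^l\sum_{j\in\mathcal I_l}U_jZ_j .
\]
Each block of the first term has Frobenius norm at most $3p^2$. By \eqref{types}, $\omega\sum_{j\in\mathcal I_l}U_jZ_j$ equals $2\omega hP$ for $Z=B$ and $-(1-\omega)hP$ for $Z=K$.
\end{proof}

\subsection{Failure at the Threshold}

\begin{theorem}[Exactness of the Threshold]\label{thm:sharp}
Fix $\kappa>0$, and let $n\to\infty$ with $2\le d=o(n)$. For each item below there are noise matrices with $\|\Delta\|\le(\kappa+o(1))\delta_*$ and $\|\Delta G^\star\|_\infty=o(n)$ for which the item holds when $n$ is large.
\begin{itemize}
\item[\rm(i)] If $\kappa\le1$, then at every maximizer $-\Hess f$ has an eigenvalue at most $2(1-\kappa^2+o(1))n$.
\item[\rm(ii)] If $\kappa>1$, then for all stepsizes, all $k$ and every maximizer $\hG$, Algorithm \ref{alg} satisfies
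\[
\|G_1^kG_2^{k\top}-\hG_1\hG_2^\top\|\ge2-o(1).
\]
Moreover, for some $u\in(0,1]$ the problem with noise $u\Delta$ has more than one maximizer in $\mathcal Q$.
\item[\rm(iii)] If $d\ge3$ and $\kappa>(3/4)^{1/4}\approx0.931$, then $\max_{\Od^n}\tr(G^\top CG)>\max_{\SO^n}\tr(G^\top CG)$.
\end{itemize}
\end{theorem}
\begin{proof}
Take $q=1$, $m=\lfloor(n-2)/|\mathcal T|\rfloor$ and $\omega=\sqrt{\alpha/(\gamma n)}$. Choose $p$ so that $h$ equals a prescribed constant. Then $p^2=O(\sqrt{d/n})$, and Lemma \ref{lem:inst} gives $\ep^2\le(2+o(1))h\omega$. That is,
\[
\frac{\|\Delta\|^2}{\delta_*^2}\le(1+o(1))\,h\ \ \text{for }\mathcal T_2,\qquad\frac{\|\Delta\|^2}{\delta_*^2}\le(1+o(1))\,h\sqrt{\frac d{2d-2}}\ \ \text{for }\mathcal T_1 .
\]
We use $\mathcal T_2$ with $h=\kappa^2$ in (i) and (ii), and $\mathcal T_1$ with $h=\kappa^2\sqrt{4/3}>1$ in (iii). In all cases $\beta,\eta=o(1)$ and $\theta=O(1)$. By Proposition \ref{prop:loc} and Lemma \ref{lem:inst}, every aligned maximizer satisfies
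\begin{equation}\label{field}
\hH_1=I-hP+o(1),\qquad\hH_2=I+o(1)
\end{equation}
in Frobenius norm. For $i=1,2$, with the other blocks fixed at $\hG$, the objective $F$ equals $\ip{\hH_i-\hG_i/n}{G_i}$ plus a constant for $G_i\in\Od$. Note that $\|\hG_i\|_F/n=o(1)$.

(i) Let $\xi_1=\hG_1(e_1e_2^\top-e_2e_1^\top)$ and $\xi_j=0$ for $j>1$. By \eqref{hess} and \eqref{field},
\[
-\ip{\Hess F(\hG)[\xi]}\xi\le2\|\hH_1P\|=2(1-h)+o(1).
\]
At a critical point, vectors tangent to the orbit lie in the kernel of the Hessian. The horizontal part of $\xi$ has squared norm $2(1-1/n)$, and the claim follows.

(ii) Now $I-hP=(I-2P)\big(I-P+(h-1)P\big)$, with $I-2P\in\SO$ and $h>1$. By \eqref{field} and Lemma \ref{lem:polar}(i),
\begin{equation}\label{flip}
\hG_1\hG_2^\top=I-2P+o(1).
\end{equation}
This product does not depend on the representative $\hG$.

Let $S$ be a diagonal sign matrix. Conjugation by $S$ permutes $\mathcal T_2$, so there is a permutation $\pi$, supported on $\mathcal I_1$, with $U_{\pi(j)}=SU_jS$. Then $C_{\pi(i)\pi(j)}=SC_{ij}S$. The map $\chi_S$ defined by $(\chi_SG)_{\pi(i)}=SG_iS$ therefore preserves $F$ and commutes with $C$ and with the gradient step. By the uniqueness in Lemma \ref{lem:spec}, $\chi_S\Phi=\Phi$. Lemmas \ref{lem:spec} and \ref{lem:inst} give $\|\Phi-J\|_\infty=o(1)$. So the projections are unique, $\chi_SX=X$, and $[G^0]=[X]$.

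We may thus assume $G^0=X$, and then every iterate is fixed by every $\chi_S$. For $i=1,2$, the matrices $G_i^k$ and $\Omega_i^k$ commute with all sign matrices, so they are diagonal. Being close to $I$, $X_i$ equals $I$. Being skew-symmetric, $\Omega_i^k$ vanishes. Hence $G_1^k=G_2^k=I$ for all $k$, and \eqref{flip} gives the first claim.

Suppose that the maximizer in $\mathcal Q$ for the noise $u\Delta$ were unique for all $u\in[0,1]$. By compactness, $\hG_1\hG_2^\top$ would be continuous in $u$. By the symmetries it would be a diagonal orthogonal matrix, and hence constant. It equals $I$ at $u=0$, contradicting \eqref{flip}.

(iii) Here $P$ has rank one and $h>1$, so $\det(\hH_1-\hG_1/n)<0$. The unique maximizer of $\ip{\hH_1-\hG_1/n}{\cdot}$ over $\Od$ is the polar factor, which has determinant $-1$. Replacing $\hG_1$ by it strictly increases the objective.
\end{proof}

\begin{remark}
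By item (i), the modulus $\mu n/2$ in Theorem \ref{thm:concave} is asymptotically optimal within a factor of four for every $\kappa<1$.
\end{remark}

\begin{remark}
Proposition 4.2 of \cite{ZLS23} asserts that, up to a common orthogonal factor, a maximizer over $\Od^n$ is blockwise within $8\max_i\|(\Delta G^\star)_i\|_F/n$ of $G^\star$ whenever $\|\Delta\|\le n/(6\sqrt d)$. Item (iii) with $d=3$ contradicts this. The contradiction persists if the diagonal blocks of $\Delta$ are deleted, since they have norm $o(1)$ and contribute a constant to the objective. The last step of the proof in \cite{ZLS23} replaces $\Delta\hG$ by $\Delta G^\star$, which omits the term bounded in Lemma \ref{lem:key}. We have not used that proposition.
\end{remark}

\subsection{Computational Hardness}
The failure in Theorem \ref{thm:sharp}(ii) rests on a symmetry that another algorithm could break. The exponent $3/4$, however, is a barrier for all efficient algorithms.

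\begin{theorem}[Optimality of the Exponent]\label{thm:hard}
Fix $d\ge2$ and $\zeta>0$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds a feasible point of \eqref{R} within $1$ of the optimal value for all rational $C=JJ^\top+\Delta$ with $\|\Delta\|\le n^{3/4+\zeta}$ and $\|\Delta J\|_\infty\le n^{3/4+\zeta}$.
\end{theorem}
\begin{proof}
We reduce from 3-colorability of connected graphs, which is NP-complete \cite{GJS76}. Take one hub for each vertex and each edge of the graph. We may assume that the number $q$ of hubs is large. Implied constants depend only on $d$. Fix an integer $c\ge\max\{20,3/\zeta\}$, and use \eqref{inst} with $\mathcal T_2$ and
\[
N=q^c,\qquad n=N^4,\qquad m=\lfloor n/(8dq)\rfloor,\qquad p=1/N,\qquad\omega=N^2/(md).
\]
Then $h=1$ and $\omega=O(q/N^2)$. Lemma \ref{lem:inst} gives $\beta,\eta=O(\sqrt q/N)$ and $\theta=O(q)$. Below, $F$, $H$ and $\mathcal S$ refer to this instance. By Proposition \ref{prop:loc},
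\begin{equation}\label{hubs}
H_l=I-P+O(q^{3/2}/N)\qquad\text{for all aligned }G\in\mathcal S\text{ and all }l\le q.
\end{equation}
Lemmas \ref{lem:key} and \ref{lem:inst} also give $\theta\ge1-o(1)$, so $\ep b\ge1$ by \eqref{rb}.

Define a symmetric matrix $L$ by the quadratic form
\[
\mathcal E(G)=\ip G{LG}:=\sum_{e=\{u,v\}}\|P(G_u+G_v+G_e)\|_F^2,
\]
where the sum runs over the edges. We have $\|L\|\le3q$, $\|LJ\|_\infty\le3q$, and $0\le\mathcal E\le18q$ on $\SO^n$. With $\tau=q^{10}/N$, the noise $\Delta'=n(A-\tau L)$ is rational and computable in polynomial time. Both $\|\Delta'\|$ and $\|\Delta'J\|_\infty$ are $O(q^{11}n^{3/4})$, hence at most $n^{3/4+\zeta}$. The corresponding objective is $2n(F-\frac\tau2\mathcal E)$.

Suppose that the graph is 3-colorable, and let $G$ be within $1$ of the optimal value for $\Delta'$. Then $F(G)\ge\max F-9q\tau-1/(2n)$, so $G\in\mathcal S$. For the analysis we may align $G$. Take a proper coloring, and give each edge the color missing from its endpoints. Form $G'$ from $G$ by replacing each hub block with the rotation of the plane of $P$ through $0$, $2\pi/3$ or $4\pi/3$, according to its color. Then $\mathcal E(G')=0$. Since $A$ vanishes between hubs, \eqref{expand} and \eqref{hubs} give
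\[
F(G')-F(G)\ge\sum_{l\le q}\ip{I-P}{I-G_l}-O(q^3/N).
\]
Here $2\ip{I-P}{I-G_l}=\|(G_l-I)(I-P)\|_F^2=\|(I-P)(G_l-I)\|_F^2$. Near-optimality of $G$ therefore implies
\[
\sum_{l\le q}\|(G_l-I)(I-P)\|_F^2+\tau\mathcal E(G)=O(q^3/N).
\]
Thus each hub block is within $O(q^{-8})$ of a rotation of the plane of $P$, which we identify with a unit complex number $z_l$. Also $\mathcal E(G)=O(q^{-7})$, so $|z_u+z_v|=1+O(q^{-3})$ for every edge. This forces $z_u\bar z_v=e^{\pm2\pi\mathrm i/3}+O(q^{-3})$.

Fix a vertex $v_0$. Multiplying along paths shows that each $z_v\bar z_{v_0}$ is within $O(q^{-2})$ of a cube root of unity, and adjacent vertices receive different roots. These roots can be read from $G_vG_{v_0}^\top$, which is unaffected by alignment. Rounding the output and checking whether the resulting coloring is proper thus decides 3-colorability.
\end{proof}

\section{Conclusion}\label{sec:con}

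For $d=o(n)$ and $\|\Delta G^\star\|_\infty=o(n)$, the value $(8n^3/d)^{1/4}$ is the exact worst-case threshold for three properties: uniqueness of the least-squares estimator, strong concavity with modulus of order $n$, and convergence of the spectrally initialized Riemannian gradient method to the optimum. Two questions remain open. When $\|\Delta G^\star\|_\infty/n$ is a fixed small positive constant, our results give the order of the threshold but not its exact constant. Also, the hardness result fixes only the exponent, so other efficient algorithms might tolerate noise exceeding $\delta_*$ by a subpolynomial factor.

\appendix
\section{Proof of Lemma \ref{lem:angle}}
The first bound is the triangle inequality on the unit sphere. For the second, $\|U-I\|=2\sin(\angle(U)/2)$, so $\angle(U)\le\frac\pi2\|U-I\|\le\frac\pi{2\sqrt2}\|U-I\|_F$. For the third, put $E_u=E+u(E'-E)$. Then
\[
\frac{\mathrm d}{\mathrm du}e^{E_u}=\int_0^1e^{vE_u}(E'-E)e^{(1-v)E_u}\,\mathrm dv
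\]
has norm at most $\|E'-E\|$. For each unit vector $x$, the spherical curve $u\mapsto Ue^{E_u}x$, $0\le u\le1$, therefore has length at most $\|E'-E\|$. \qed

\section{Proof of Lemma \ref{lem:polar}}
(i) With $D=U'-U$, optimality of $U'$ gives
\[
\tfrac c2\|D\|_F^2\le\tfrac12\ip S{D^\top D}=\ip{US}{U-U'}\le\ip ZD\le\|Z\|_F\|D\|_F .
\]

(ii) Write $I+T=US$ with $S\succ0$. Since $\det(I+T)>0$, we have $U\in\SO$. If $Uv=e^{\mathrm i\psi}v$ for a complex unit vector $v$ and $|\psi|\le\pi$, then $1+v^*Tv=e^{\mathrm i\psi}v^*Sv$. Hence $|\psi|\le\arcsin a$. Put $Y=U-I$, so that $\|Y\|\le2a$. Symmetry of $U^\top(I+T)$ and orthogonality of $U$ give
\[
\sk Y=\sk T+\sk(Y^\top T),\qquad\sym Y=-\tfrac12Y^\top Y .
\]
Therefore
\[
\|Y-\sk T\|_F\le\sqrt2a\|Y\|_F\le\sqrt2a\big(\|Y-\sk T\|_F+\|\sk T\|_F\big),
\]
and the claim follows for $a\le1/10$. \qed

\end{document}
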